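\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Alg}{Algorithm}
\newtheorem{Lem}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bV}{\mathbf V}
\newcommand{\bA}{\mathbf A}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\balpha}{\boldsymbol\alpha}

\begin{document}

\title{A Short Proof of Throughput Optimality for the Scaled VIP Algorithm,\\ with a Corrected Backlog Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Named Data Networking (NDN), the demand that a network can carry depends on its links and its caches together. Lai, Qiu, Bian, Cui and Yeh control both through scaled counts of Virtual Interest Packets (VIPs). Their main theorem states that, for bounded i.i.d.\ arrivals and constant scaling factors, their algorithm is throughput optimal in the virtual plane, with an explicit bound on the mean backlog. We give a short proof of throughput optimality under the same assumptions. It starts from the definition of the stability region and uses no flow variables, convex hull, separating hyperplane or randomized policy. We obtain the backlog bound that the original argument supports, at every finite horizon and with a constant that is no larger. The bound printed in the original theorem omits the scaling factors, and a two-node example shows that it is false. As a consequence of our proof, we also recover the characterization of the stability region.
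\end{abstract}

\noindent\textbf{Keywords:} Named data networking, forwarding, caching, backpressure, throughput optimality

\section{Introduction}

Much of the traffic in today's networks consists of requests for content that could be served from many places. Named Data Networking (NDN), also known as Content-Centric Networking \cite{Jacobson}, is built on this observation. A user asks for data by name in an \emph{Interest Packet}, and any node holding a copy may answer with a \emph{Data Packet}, which retraces the route of the request. Decisions about where to send requests and what to store therefore have to be made together.

The \emph{VIP framework} of Yeh et al.\ \cite{VIP} makes these decisions in a virtual plane, where counters of Virtual Interest Packets (VIPs) record the demand for each object. Lai et al.\ \cite{Lai} divide the arrivals to each counter by a factor $\theta_n^k\ge1$, to account for the merging of repeated requests. Their main result, Theorem~2 of \cite{Lai}, bounds the mean VIP backlog under a distributed algorithm whenever the arrival rates lie strictly inside the stability region.

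The proof in \cite{Lai} has three stages. First, a stabilizing policy is averaged over time to produce link flows and a frequency for every possible cache content. Second, these variables are turned into a stationary randomized policy. Third, the Lyapunov drift of the algorithm is compared with that of the randomized policy. In this paper, we show that the first two stages can be replaced by one observation. \emph{For any fixed nonnegative weights, the weighted arrival rate of a stable network is at most the largest weighted net service available in one slot.} This is a deterministic inequality that holds for all weights at once, so the current VIP counts may be substituted for the weights. The largest weighted service is then exactly what the algorithm allocates, and the backlog bound follows by squaring the queue recursion once.

The whole argument is in Appendices~A and~B. It keeps the assumptions of \cite{Lai}, namely bounded i.i.d.\ arrivals and constant scaling factors, and the only outside result it uses is the strong law of large numbers. One change to the statement is unavoidable. The last drift inequality in \cite{Lai} controls the counts divided by $\theta_n^k$, whereas the theorem there is stated for the counts themselves. Section~\ref{sec:eval} shows that the printed bound is false for large scaling factors. We prove the corrected bound, and show that the extra factor $\max_{n,k}\theta_n^k$ that it places on the total backlog is necessary up to an absolute constant. Throughput optimality is unaffected. The characterization of the stability region, Theorem~1 of \cite{Lai}, is no longer a prerequisite, and we deduce it afterwards in Appendix~C.

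The ingredients of our proof are classical. Max-weight control and its quadratic Lyapunov analysis are due to Tassiulas and Ephremides \cite{TE}. The squaring and telescoping steps are standard \cite{NMR,GNT}. Those two works also develop the comparison with a randomized policy that is used for VIP models in \cite{Lai,Liu}. In the textbook treatment of max-weight scheduling \cite{SY}, the region is first identified with a convex hull. Rates outside it are shown to be unstable by a separating hyperplane and the law of large numbers, and Appendix~A is the second half of that argument. In \cite{AB,RBM}, geometric arguments handle very general arrival traces, but give rate stability without a backlog bound. In \cite{WX}, max-weight control is viewed as Blackwell approachability, which also rests on a condition over half-spaces. Closest to Appendix~B is the work of Liang, Tang and Xu \cite{LTX}, who write the drift of a single-hop switch through the support function of its service set, taking the convex-hull description of the region from the classical theory. Our simplification is to connect the instability argument directly to the drift, so that the region never has to be characterized.

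\section{Network Model}\label{sec:model}

We use the model of \cite{VIP,Lai}. The network is a directed graph with a set $\mathcal N$ of $N$ nodes and a set $\mathcal L$ of links, in which every link has a reverse link. Link $(a,b)$ has capacity $C_{ab}>0$. There is a set $\mathcal K$ of $K$ data objects, each of size $D$. Object $k$ has a fixed source $src(k)$, and requests for it may use the links in a set $\mathcal L^k\subseteq\mathcal L$. Node $n$ has a cache of size $L_n<KD$, which holds up to $i_n\triangleq\lfloor L_n/D\rfloor$ objects. In one slot it can serve up to $r_n$ requests for each cached object.

\section{VIP Framework}\label{sec:vip}

Time is divided into slots $t=1,2,\ldots$. In each slot a policy selects an \emph{action} $x=(\mu,s)$, consisting of transmission rates and caching states such that
\begin{align}
&\mu_{ab}^k\ge0,\qquad \sum_k\mu_{ab}^k\le C_{ba}/D\ \text{ for }(a,b)\in\mathcal L,\qquad \mu_{ab}^k=0\ \text{ for }(a,b)\notin\mathcal L^k,\label{eq:link}\\
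&s_n^k\in\{0,1\},\qquad \sum_k s_n^k\le i_n.\label{eq:cache}
\end{align}
The capacity in \eqref{eq:link} is that of the reverse link, which carries the data. The actions form a nonempty compact set $\mathcal X$. Given constant scaling factors $\theta_n^k\ge1$, an action allocates to queue $(n,k)$ the service and the scaled inflow
\[
u_n^k(x)\triangleq\sum_b\mu_{nb}^k+r_ns_n^k,\qquad
v_n^k(x)\triangleq\frac1{\theta_n^k}\sum_a\mu_{an}^k .
\]

Let $A_n^k(t)\in[0,A_{n,\max}^k]$ count the new requests for object $k$ at node $n$ in slot $t$. Bold symbols denote vectors indexed by $(n,k)$, and a hat denotes division by the scaling factor, as in $\hat A_n^k(t)=A_n^k(t)/\theta_n^k$. The vectors $\bA(t)$ are i.i.d.\ with mean $\blam$. Decisions do not anticipate arrivals, so $\bA(t)$ is independent of the history before slot $t$.

Let $V_n^k(t)\ge0$ be the VIP count at the start of slot $t$, with $\bV(1)=\mathbf 0$. VIPs disappear at their source, so $V_{src(k)}^k(t)=0$. Inner products and Euclidean norms are taken over the remaining queues, $\mathcal Q\triangleq\{(n,k):n\ne src(k)\}$. With $p^+=\max(p,0)$, these satisfy
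\begin{equation}
V_n^k(t+1)\le\Big(\Big(V_n^k(t)-\sum_b\mu_{nb}^k(t)\Big)^++\hat A_n^k(t)+v_n^k(x(t))-r_ns_n^k(t)\Big)^+.\label{eq:upper}
\end{equation}
A node can send only the VIPs that it holds at the start of the slot. The amounts $F_{ab}^k(t)$ actually sent thus obey $0\le F_{ab}^k(t)\le\mu_{ab}^k(t)$ and $\sum_bF_{nb}^k(t)\le V_n^k(t)$. In particular, $y(t)\triangleq(F(t),s(t))$ is again an action. Since VIPs leave a queue only through a link or the cache,
\begin{equation}
V_n^k(t+1)\ge V_n^k(t)+\hat A_n^k(t)+v_n^k(y(t))-u_n^k(y(t)),\qquad (n,k)\in\mathcal Q.\label{eq:lower}
\end{equation}
Here \eqref{eq:upper} is the recursion of \cite{Lai}, and \eqref{eq:lower} is the one-slot form of the conservation law used in Appendix~A of that paper.

Queue $(n,k)$ is \emph{stable} if, almost surely,
\[
\rho_n^k(\xi)\triangleq\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\mathbf 1[V_n^k(\tau)>\xi]\longrightarrow0\quad\text{as }\xi\to\infty.
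\]
Call a rate vector \emph{stabilizable} if some policy makes all queues stable. The \emph{stability region} $\Lambda$ is the closure of the set of stabilizable vectors.

A \emph{weight} is a vector $\bw\succeq\mathbf 0$ with $w_{src(k)}^k=0$ for all $k$. Collecting terms by links and caches, the weighted net service of an action is
\begin{equation}
\ip{\bw}{\bu(x)-\bv(x)}=\sum_{(a,b)\in\mathcal L}\sum_k\mu_{ab}^k\Big(w_a^k-\frac{w_b^k}{\theta_b^k}\Big)+\sum_nr_n\sum_kw_n^ks_n^k.\label{eq:service}
\end{equation}
Let $H(\bw)$ be the maximum of \eqref{eq:service} over $x\in\mathcal X$. The next statement is all that the proof of throughput optimality needs to know about $\Lambda$.

\begin{Thm}[Weighted Capacity Bound]\label{thm:weighted}
If $\blam\in\Lambda$, then
\begin{equation}
\ip{\bw}{\hat\blam}\le H(\bw)\quad\text{for every weight }\bw.\label{eq:weighted}
\end{equation}
\end{Thm}
\begin{proof}See Appendix A.\end{proof}

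If $w_n^k$ is regarded as the price of a VIP in queue $(n,k)$, then \eqref{eq:weighted} says that value cannot enter a stable network faster than the best action removes it.

\section{Throughput Optimal VIP Control}\label{sec:control}

We first recall the algorithm.

\begin{Alg}[Scaled Forwarding and Caching \cite{Lai}]\label{alg}
In slot $t$, choose $x(t)$ from $\bV(t)$ by the following rules, breaking ties arbitrarily.

\textbf{Forwarding:} On each link $(a,b)$, find an object $k$ with $(a,b)\in\mathcal L^k$ for which $V_a^k(t)-V_b^k(t)/\theta_b^k$ is largest. If this value is positive, set $\mu_{ab}^k(t)=C_{ba}/D$. All other rates are zero.

\textbf{Caching:} At each node $n$, store a set of at most $i_n$ objects whose counts $V_n^k(t)$ have the largest sum.
\end{Alg}

The constraints \eqref{eq:link}--\eqref{eq:cache} apply separately to each link and each cache, and the two rules maximize the corresponding terms of \eqref{eq:service} for the weight $\bw=\bV(t)$. Hence Algorithm~\ref{alg} satisfies
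\begin{equation}
\ip{\bV(t)}{\bu(x(t))-\bv(x(t))}=H(\bV(t)).\label{eq:attain}
\end{equation}

By \eqref{eq:link}, the total rates out of and into node $n$ are at most $\mu_{n,\max}^{out}\triangleq\sum_bC_{bn}/D$ and $\mu_{n,\max}^{in}\triangleq\sum_aC_{na}/D$, the sums being over its neighbors. Put $A_{n,\max}\triangleq\sum_kA_{n,\max}^k$, $\theta_{n,\min}\triangleq\min_k\theta_n^k$, $\theta_{\max}\triangleq\max_{n,k}\theta_n^k$, and
\[
\Gamma\triangleq\frac12\sum_n\bigg[\big(\mu_{n,\max}^{out}+i_nr_n\big)^2+\Big(\frac{A_{n,\max}+\mu_{n,\max}^{in}}{\theta_{n,\min}}\Big)^2\bigg].
\]

\begin{Thm}[Throughput Optimality]\label{thm:main}
Let the arrivals be bounded and i.i.d.\ as in Section~\ref{sec:vip}, and suppose that $\blam+\beps\in\Lambda$ for some $\beps\succeq\mathbf 0$. Then, under Algorithm~\ref{alg}, for every $t\ge1$,
\begin{equation}
\frac1t\sum_{\tau=1}^t\sum_{n,k}\frac{\epsilon_n^k}{\theta_n^k}\,\mathbb E[V_n^k(\tau)]\le\Gamma.\label{eq:main}
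\end{equation}
In particular, if $\epsilon\triangleq\min_{n,k}\epsilon_n^k>0$, then
\begin{equation}
\frac1t\sum_{\tau=1}^t\sum_{n,k}\frac{\mathbb E[V_n^k(\tau)]}{\theta_n^k}\le\frac{\Gamma}{\epsilon}
\qquad\text{and}\qquad
\frac1t\sum_{\tau=1}^t\sum_{n,k}\mathbb E[V_n^k(\tau)]\le\frac{\theta_{\max}\Gamma}{\epsilon}.\label{eq:total}
\end{equation}
\end{Thm}
\begin{proof}See Appendix B.\end{proof}

For comparison, the conclusion printed in Theorem~2 of \cite{Lai} is
\begin{equation}
\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\sum_{n,k}\mathbb E[V_n^k(\tau)]\le\frac{NB}{\epsilon},\label{eq:printed}
\end{equation}
where\footnote{We read the constant as it is used in Appendix~B of \cite{Lai}. This restores a missing parenthesis. It also makes $\mu_{n,\max}^{out}$ and $\mu_{n,\max}^{in}$ bounds on the VIP rates out of and into $n$, which by \eqref{eq:link} requires reversing the subscripts of the capacities in their printed definitions. The reversal has no effect when $C_{ab}=C_{ba}$.}
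\[
NB=\frac12\sum_n\bigg[(\mu_{n,\max}^{out})^2+\Big(\frac{A_{n,\max}+\mu_{n,\max}^{in}}{\theta_{n,\min}}+Kr_n\Big)^2+2\mu_{n,\max}^{out}Kr_n\bigg].
\]
Expanding the squares and using $i_n\le K$ gives $\Gamma\le NB$. The final drift inequality of \cite{Lai} yields \eqref{eq:main} with $NB$ in place of $\Gamma$, so Theorem~\ref{thm:main} loses nothing relative to that argument. It gives \eqref{eq:printed} whenever $\theta_{\max}\Gamma\le NB$, which includes the unscaled model of \cite{VIP}. It also gives \eqref{eq:printed} for arbitrary scaling factors if $\epsilon$ is redefined as $\min_{n,k}\epsilon_n^k/\theta_n^k$, that is, if the slack is measured in the same units as the VIP counts.

The description of $\Lambda$ by flow and storage variables can now be obtained as a consequence.

\begin{Thm}[Scaled VIP Stability Region]\label{thm:region}
In the model of Section~\ref{sec:vip}, the following are equivalent for $\blam\succeq\mathbf 0$.
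\begin{enumerate}
\item[(a)] $\blam\in\Lambda$.
\item[(b)] $\blam$ satisfies \eqref{eq:weighted}.
\item[(c)] There are flows $f_{ab}^k$ obeying \eqref{eq:link}, with $f_{src(k)b}^k=0$, and for each node $n$ a probability distribution $\beta_n$ on the sets $\mathcal B$ of at most $i_n$ objects, such that
\begin{equation}
\hat\lambda_n^k\le\sum_bf_{nb}^k-\frac1{\theta_n^k}\sum_af_{an}^k+r_n\sum_{\mathcal B\ni k}\beta_n(\mathcal B),\qquad(n,k)\in\mathcal Q.\label{eq:flow}
\end{equation}
\end{enumerate}
Moreover, Algorithm~\ref{alg} makes all queues stable whenever $\blam+\beps\in\Lambda$ for some $\beps\succ\mathbf 0$.
\end{Thm}
\begin{proof}See Appendix C.\end{proof}

The equivalence of (a) and (c) is Theorem~1 of \cite{Lai}, with the cache contents indexed by sets. It is not used in the proof of Theorem~\ref{thm:main}.

\section{Evaluation on a Two-Node Network}\label{sec:eval}

We now show that \eqref{eq:printed} has to be corrected. Take two nodes and one object, whose source is node~2 and which may use both links. Let $C_{12}=C_{21}=D$. At both nodes let $L_n=0$, $r_n=1$ and $\theta_n=A_{n,\max}=\theta$, where $\theta$ is a positive even integer. Exactly $\theta/2$ requests arrive at node~1 in every slot, and none arrive at node~2.

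The rates $(\theta,\theta/2)$ are stabilizable: by \eqref{eq:upper}, the constant choice $\mu_{12}=1$, $\mu_{21}=0$ keeps $V_1(t)\le1$. The hypothesis $\blam+\beps\in\Lambda$ therefore holds with $\beps=(\theta/2,\theta/2)$, and
\[
\frac{NB}{\epsilon}=\frac{3+(2+1/\theta)^2}{\theta/2}<\frac{20}{\theta}.
\]
On the other hand, nothing can be cached and $F_{12}(t)\le V_1(t)$. Thus \eqref{eq:lower} gives $V_1(t+1)\ge\hat A_1(t)=1/2$ for all $t\ge1$, under every policy. It follows that \eqref{eq:printed} fails for $\theta\ge40$. Its left side exceeds $\theta/40$ times its right side, so a factor of order $\theta_{\max}$, as in \eqref{eq:total}, cannot be avoided.

\section{Conclusion}

We proved that the scaled VIP algorithm is throughput optimal in the virtual plane, for bounded i.i.d.\ arrivals and constant scaling factors, by using one quantity twice. No policy reduces a weighted backlog faster than $H(\bw)$, and the algorithm allocates $H(\bV(t))$ in every slot. This gives a corrected, finite-horizon form of the backlog bound of \cite{Lai} without first characterizing the stability region.

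\section*{Appendix A: Proof of Theorem~\ref{thm:weighted}}

Fix a weight $\bw$. Since \eqref{eq:weighted} is preserved under limits in $\blam$, it suffices to treat a stabilizable $\blam$. Under any policy, \eqref{eq:lower} and the definition of $H$ give
\[
\ip{\bw}{\bV(t+1)}\ge\sum_{\tau=1}^t\big(\ip{\bw}{\hat\bA(\tau)}-H(\bw)\big).
\]
If $\ip{\bw}{\hat\blam}>H(\bw)$, the summands are i.i.d.\ with positive mean, so by the strong law of large numbers the right side tends to infinity almost surely. For every $\xi$, some queue then exceeds $\xi$ in each sufficiently late slot. Hence $\sum_{n,k}\rho_n^k(\xi)\ge1$ for every $\xi$, which contradicts stability. \qed

\section*{Appendix B: Proof of Theorem~\ref{thm:main}}

Fix $t$, and write $\bu=\bu(x(t))$ and $\balpha=\hat\bA(t)+\bv(x(t))$. For $\alpha,c\ge0$ we have $(p^++\alpha-c)^+\le(p-c)^++\alpha$. The cache term in \eqref{eq:upper} can therefore be merged with the outgoing links, and in each coordinate
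\[
V(t+1)^2\le\big((V(t)-u)^++\alpha\big)^2\le(V(t)-u)^2+2V(t)\alpha+\alpha^2.
\]
Also $\|\bu\|^2+\|\balpha\|^2\le\sum_n\big[(\sum_ku_n^k)^2+(\sum_k\alpha_n^k)^2\big]\le2\Gamma$. Summing over the queues gives
\begin{align}
\tfrac12\|\bV(t+1)\|^2-\tfrac12\|\bV(t)\|^2
&\le\Gamma+\ip{\bV(t)}{\balpha-\bu}\nonumber\\
&\stackrel{(a)}{=}\Gamma+\ip{\bV(t)}{\hat\bA(t)}-H(\bV(t))\nonumber\\
&\stackrel{(b)}{\le}\Gamma-\ip{\bV(t)}{\hat\beps}+\ip{\bV(t)}{\hat\bA(t)-\hat\blam},\label{eq:drift}
\end{align}
where (a) is \eqref{eq:attain}, and (b) is \eqref{eq:weighted} for $\blam+\beps$ at the weight $\bV(t)$.

The vector $\bV(t)$ is bounded for fixed $t$ and independent of $\bA(t)$, so the last term of \eqref{eq:drift} has mean zero. Taking expectations and summing over slots, with $\bV(1)=\mathbf 0$, we get
\[
0\le\tfrac12\,\mathbb E\|\bV(t+1)\|^2\le t\,\Gamma-\sum_{\tau=1}^t\mathbb E\ip{\bV(\tau)}{\hat\beps}.
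\]
This is \eqref{eq:main}. The bounds \eqref{eq:total} follow from $\epsilon_n^k\ge\epsilon$ and $\theta_n^k\le\theta_{\max}$. \qed

\section*{Appendix C: Proof of Theorem~\ref{thm:region}}

This appendix uses two further standard facts. A point outside a nonempty closed convex subset of Euclidean space can be strictly separated from it by a hyperplane. The averages of a uniformly bounded martingale difference sequence tend to zero almost surely. We first pass from the drift inequality to stability on sample paths, by the familiar device of linearizing the norm (see, e.g., \cite{LTX}).

\begin{Lem}\label{lem:path}
Suppose that $\beps\succeq\mathbf 0$, that $\blam+\beps$ satisfies \eqref{eq:weighted}, and that under Algorithm~\ref{alg} every queue with $\epsilon_n^k=0$ stays empty almost surely. Then all queues are stable under Algorithm~\ref{alg}.
\end{Lem}

\begin{proof}
The derivation of \eqref{eq:drift} used $\Lambda$ only through \eqref{eq:weighted}, so \eqref{eq:drift} holds. By hypothesis there is a constant $\gamma>0$ with $\ip{\bV(t)}{\hat\beps}\ge\gamma\|\bV(t)\|$ for all $t$. Fix $\xi>0$, and put
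\[
Y(t)\triangleq\sqrt{\xi^2+\|\bV(t)\|^2},\qquad Z(t)\triangleq\ip{\bV(t)}{\hat\bA(t)-\hat\blam}/Y(t).
\]
We have $Y(t)\ge\xi$, and $Y(t)\le2\|\bV(t)\|$ when $\|\bV(t)\|>\xi$. Hence \eqref{eq:drift} gives
\[
Y(t+1)-Y(t)\le\frac{Y(t+1)^2-Y(t)^2}{2Y(t)}\le\frac\Gamma\xi-\frac\gamma2\,\mathbf 1[\|\bV(t)\|>\xi]+Z(t).
\]
The partial sums of the left side are nonnegative, since $Y(1)=\xi$. The $Z(t)$ are martingale differences, and they are uniformly bounded because $|Z(t)|\le\|\hat\bA(t)-\hat\blam\|$. Averaging over time shows that, almost surely, $\rho_n^k(\xi)\le2\Gamma/(\gamma\xi)$ for all queues and all positive integers $\xi$. Since $\rho_n^k$ is nonincreasing, every queue is stable.
\end{proof}

Theorem~\ref{thm:weighted} is the implication (a)$\Rightarrow$(b). Together with Lemma~\ref{lem:path}, it also proves the last assertion of Theorem~\ref{thm:region}.

\medskip
Next, we show (b)$\Rightarrow$(c). The right sides of \eqref{eq:flow}, as $(f,\beta)$ varies, form a compact convex set $\mathcal S\subset\mathbb R^{\mathcal Q}$. Each vector $\bu(x)-\bv(x)$ is dominated by a point of $\mathcal S$: delete the transmissions out of the sources, and let $\beta_n$ be concentrated on the set cached at $n$. If (c) fails, then $\hat\blam$ lies outside the closed convex set $\mathcal S-\mathbb R_+^{\mathcal Q}$. There is thus a vector $\bw\in\mathbb R^{\mathcal Q}$ with
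\[
\ip{\bw}{\hat\blam}>\sup\big\{\ip{\bw}{\mathbf z}:\mathbf z\in\mathcal S-\mathbb R_+^{\mathcal Q}\big\}.
\]
The supremum is finite, so $\bw\succeq\mathbf 0$, and $\bw$ extended by zeros is a weight. The supremum is at least $H(\bw)$, so (b) fails.

\medskip
Finally, we show (c)$\Rightarrow$(a). Since $\Lambda$ is closed, it suffices to stabilize $\blam'=(1-\delta)\blam$ for each $\delta\in(0,1)$. Form a directed graph on $\mathcal Q$ with an arc $(a,k)\to(b,k)$ whenever $f_{ab}^k>0$. Let $\mathcal R$ be the set of queues reachable from $\{(n,k)\in\mathcal Q:\lambda_n^k>0\}$, and let $d(q)\ge0$ be the distance from that set to $q\in\mathcal R$. For a small $\eta>0$, lower the flow by $\eta^{d(q')}$ on every arc $q\to q'$ in $\mathcal R$ with $d(q')=d(q)+1$.

Consider the effect on \eqref{eq:flow} for $\blam'$. A queue with $d=0$ starts with slack at least $\delta\hat\lambda_n^k>0$ and loses at most $N\eta$. A queue with $d\ge1$ gains at least $\eta^d/\theta_{\max}$ and loses at most $N\eta^{d+1}$. Queues outside $\mathcal R$ are unaffected. For small $\eta$, the positive flows therefore stay positive, and $\blam'+\beps$ satisfies \eqref{eq:flow} for some $\beps\succeq\mathbf 0$ that is positive on $\mathcal R$.

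Now shrink each $\mathcal L^k$ to the links with $f_{ab}^k>0$, and run Algorithm~\ref{alg} in this subnetwork. This is a feasible policy for the original network. A queue outside $\mathcal R$ almost surely has no new requests, and it has no incoming arc from $\mathcal R$. Since the algorithm allocates no transmission out of an empty queue, induction in \eqref{eq:upper} shows that all such queues stay empty. The right side of \eqref{eq:flow} is the mean of $\bu(x)-\bv(x)$ over actions $x=(f,s)$ of the subnetwork, with the cache contents drawn from the $\beta_n$. Taking inner products with a weight shows that $\blam'+\beps$ satisfies \eqref{eq:weighted} for the subnetwork. By Lemma~\ref{lem:path}, $\blam'$ is stabilizable. \qed

\end{document}
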